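\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SG}{\mathcal{SG}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{Sub-Gaussian Stochastic Model Predictive Control with Logarithmic Regret
for Observable Systems with Polytopic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
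We present an output-feedback stochastic Model Predictive Control (MPC) scheme for known linear systems with quadratic cost and conditionally sub-Gaussian noise of unknown, possibly time-varying distribution. It keeps the recursive feasibility and chance constraint guarantees of Ao et al., and replaces their qualitative average cost bound by a regret bound on the true, unmeasured cost. We assume compact convex tightened constraints and terminal set with the origin in their interiors, and the following results need an observable system. For polytopic sets, the regret over $T$ steps against the best feasible, bounded linear combination of $d$ given nonlinear policies, on the same noise realization, is $O(d\log^2T)$. For bounded noise it is $O(d\log(1+T/d))$, and this order is optimal. For exogenous stationary ergodic noise, one controller does asymptotically as well as every steady-state policy that knows the distribution and obeys the same tightened constraints. Its average cost exceeds the unconstrained steady-state optimum by at most $\exp(-\Omega(\sigma^{-2}))$ as the noise level $\sigma$ tends to zero. Examples show that the earlier scheme can lose $\sigma^2/8$ and that observability cannot be dropped.
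\end{abstract}

\section{Introduction}

A controller that acts on processed sensor data rarely knows the distribution of its measurement errors. A bound on their tails is often available, and suffices to keep the system safe. Good performance asks for more, since the best use of a measurement depends on the actual distribution.

Stochastic Model Predictive Control (MPC) with indirect feedback enforces chance constraints by keeping a nominal trajectory inside tightened constraints \cite{hewing}. With state measurements and independent, identically distributed noise, its average cost is at most that of the underlying linear feedback \cite{hewing,koehler}. Schie{\ss}l et al.\ extend this to risk constraints and obtain optimality when that feedback is the linear-quadratic regulator (LQR) \cite{schiessl}. For output feedback with known Gaussian noise, Muntwiler et al.\ recover linear-quadratic-Gaussian (LQG) control when the constraints are inactive \cite{muntwiler}. Feasibility and safety have also been established for uncertain moments \cite{sun} and for data-driven predictors under sub-Gaussian noise \cite{teutsch}.

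Our starting point is the work of Ao et al.\ \cite{ao}, who treat output feedback with conditionally sub-Gaussian noise whose distribution may change with time and state. Their main theorem \cite[Thm.~3]{ao} gives recursive feasibility, chance constraint satisfaction, and an average cost of at most $\kappa_w(\sigma_w)+\kappa_\epsilon(\sigma_\epsilon)$, for unspecified $\mathcal K_\infty$ functions of the noise levels. This bound does not compare the scheme with any other controller. In fact, we show that the scheme can be worse than its own linear feedback, even with the Kalman gain.

Comparisons of this kind are the subject of online control. Without constraints, polylogarithmic regret is known for strongly convex costs \cite{agarwal,foster}, also under partial observation when the cost is a function of measured outputs and inputs \cite{simchowitz}. Nonlinear benchmark policies are treated in \cite{foster,xu}. Under affine constraints and state feedback, Li et al.\ obtain regret $\tilde O(\sqrt T)$ for convex costs against safe linear policies \cite{li}. Nonhoff et al.\ combine online optimization with a reference governor and bound a dynamic regret by the cost variation and the disturbance magnitude \cite{nonhoff}. Our setting poses two difficulties at once: the cost is never observed, and the best policy may be nonlinear and keep the constraints active.

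In this work, we keep the observer, the constraint tightening and the initial feasibility condition of \cite{ao}, and change how the nominal input is chosen. Besides feasibility and chance constraint satisfaction, we prove:
\begin{enumerate}[(i)]
\item A regret bound against all feasible linear combinations of $d$ given policies, on the same noise realization (Theorem~\ref{thm:main}). For observable systems it is polylogarithmic in $T$ for polytopic sets and $\tilde O(T^{2/3})$ for convex sets. For detectable systems it has one additional term and still gives an explicit form of the bound in \cite{ao}.
\item For observable systems with exogenous stationary ergodic noise, an average cost no larger than the steady-state optimum under the tightened constraints, without knowledge of the distribution (Theorem~\ref{thm:ergodic}).
\item Lower bounds showing that the polytopic rate is optimal for bounded noise and that observability is needed (Theorem~\ref{thm:lower}).
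\end{enumerate}
Unlike \cite[Thm.~3]{ao}, our guarantees require the nominal constraint sets and the terminal set to be compact and convex with the origin in their interiors. Our main tool is a tracking law whose total error, for polytopes, is linear in the total jump size of its reference, even if the reference lies on the boundary (Lemma~\ref{lem:track}).

\textit{Notation:} We write $\|x\|_V^2=x^\top Vx$, $x_{0:t}=(x_0,\dots,x_t)$, and $\ominus$ for the Pontryagin difference. Sums over $t<T$ start at $t=0$. We set $\mathcal L_d(T)=d\ln(1+T/d)$, so that $\mathcal L_d(T)\geq\ln2$ for $d,T\geq1$. The letter $c$ denotes positive constants that may change from line to line. They depend on the system, cost, gains, constraint sets and variance proxies. They do not depend on $T$, $d$, the confidence level, the benchmark policies or the noise distribution.

\section{Problem statement}

The plant is
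\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\epsilon_t,
\end{equation}
with $x_t\in\R^{n_x}$, $u_t\in\R^{n_u}$ and known matrices, where $(A,B)$ is stabilizable and $(A,C)$ is detectable. The input $u_t$ is a function of $y_{0:t}$ and has to ensure
\begin{equation}\label{eq:chance}
\Pr\{x_t\in\mathcal X,\ u_t\in\mathcal U\}\geq1-\delta\qquad\forall t\geq0.
\end{equation}

\begin{definition}[Matrix variance proxy \cite{ao}]
We write $X\sim\SG(\mu,\Sigma)$ if $\E\exp(a^\top(X-\mu))\leq\exp(\|a\|_\Sigma^2/2)$ for all vectors $a$.
\end{definition}

\begin{assumption}\label{ass:noise}
We have $x_0\sim\SG(\mu_0,\sigma_0^2I)$. Conditionally on their predecessors in the list $x_0,\epsilon_0,w_0,\epsilon_1,w_1,\dots$, we have $\epsilon_t\sim\SG(0,\sigma_\epsilon^2I)$ and $w_t\sim\SG(0,\sigma_w^2I)$. The mean $\mu_0$ and $\sigma_0,\sigma_w,\sigma_\epsilon>0$ are known.
\end{assumption}

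This is the noise model of \cite{ao}, with an order of conditioning fixed between $\epsilon_t$ and $w_t$ so that their proxies add. We put $\F_t=\sigma(x_0,\epsilon_{0:t-1},w_{0:t-1})$.

The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. For state-input pairs we use $W=\diag(Q,R)$, $\langle a,b\rangle=a^\top Wb$ and $|a|^2=\langle a,a\rangle=\ell(a)$. Our goal is to satisfy \eqref{eq:chance} for every noise process allowed by Assumption~\ref{ass:noise}, and to make $\sum_{t<T}\ell(x_t,u_t)$ nearly minimal for the process that actually occurs.

\section{Method}

This section develops three tools. Section~\ref{sec:rec} estimates the gradient of the unmeasured cost. Section~\ref{sec:track} follows a jumping reference within the constraints. Section~\ref{sec:learn} uses the gradients to choose that reference.

\subsection{Delayed state reconstruction}\label{sec:rec}

The error of an observer is correlated with past decisions in a way that depends on the unknown distribution. We avoid this correlation by reconstructing $x_t$ from the outputs from time $t$ onwards. Unbiased loss estimates and output data have been used in a related way to learn linear filters \cite{moon,talebi}.

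Let $\nu=n_x$ and $\mathcal O=[C;CA;\dots;CA^{\nu-1}]$. Let $\Pi$ be the $Q$-orthogonal projector onto $\ker\mathcal O$, so $\Pi=0$ exactly if $(A,C)$ is observable. Since $I-\Pi$ vanishes on $\ker\mathcal O$, there is a matrix $G$ with $G\mathcal O=I-\Pi$. Let $\mathbf y_t$ stack the vectors $y_{t+i}-\sum_{k<i}CA^{i-1-k}Bu_{t+k}$ for $0\leq i<\nu$. For any state estimate $\hat x_t$,
\begin{equation}\label{eq:rec}
\check x_t:=G\mathbf y_t+\Pi\hat x_t=x_t-\Pi(x_t-\hat x_t)+n_t,
\end{equation}
where $n_t$ is a fixed linear function of $\epsilon_{t:t+\nu-1}$ and $w_{t:t+\nu-2}$.

\begin{lemma}[Reconstruction error]\label{lem:rec}
Let Assumption~\ref{ass:noise} hold and $\beta\in(0,1)$. Let $Y_t\in\R^{n_x\times m}$ be $\F_t$-measurable with $Y_t^\top QY_t\preceq\varrho I$. With probability at least $1-\beta$, for all $T\geq1$ and $\vartheta\in\R^m$,
\[
-2\sum_{t<T}n_t^\top QY_t\vartheta\leq\frac14\sum_{t<T}\|Y_t\vartheta\|_Q^2+\|\vartheta\|^2+c\,\mathcal L_m(T)+c\ln\frac1\beta,
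\]
where $c$ depends on $\varrho$ but not on $m$.
\end{lemma}

\begin{proof}
We use the method of mixtures, as in \cite{abbasi}. Iterated conditioning gives $\bar\sigma>0$ with $\E[\exp(a^\top Qn_t)\mid\F_t]\leq\exp(\bar\sigma^2\|a\|_Q^2/2)$ for all $a$. Fix a residue class modulo $\nu$, let $\sum'$ run over the $t<T$ in this class, and put
\[
X_T(\vartheta)={\sum}'\Big(-2n_t^\top QY_t\vartheta-\tfrac14\|Y_t\vartheta\|_Q^2\Big),\qquad\omega=\frac1{8\bar\sigma^2}.
\]
As $n_t$ is $\F_{t+\nu}$-measurable, $e^{\omega X_T(\vartheta)}$ is a supermartingale along the class, starting at $1$. So is its average over $\vartheta$ with density proportional to $e^{-\omega\|\vartheta\|^2/\nu}$. Completing the square, this average equals
\[
\det\Big(I+\frac\nu4{\sum}'Y_t^\top QY_t\Big)^{-1/2}\exp\Big(\omega\max_\vartheta\big[X_T(\vartheta)-\|\vartheta\|^2/\nu\big]\Big).
\]
By Ville's maximal inequality, it stays below $\nu/\beta$ for all $T$ with probability at least $1-\beta/\nu$. Since $\tr(Y_t^\top QY_t)\leq n_x\varrho$, the log-determinant is at most $m\ln(1+cT/m)\leq c\mathcal L_m(T)$. Take logarithms and add over the $\nu$ classes.
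\end{proof}

\subsection{Tracking under constraints}\label{sec:track}

A \emph{nominal trajectory} is a sequence of pairs $\zeta_t=(z_t,v_t)$ with
\begin{equation}\label{eq:nom}
z_{t+1}=Az_t+Bv_t.
\end{equation}
Fix $K$ such that $A_K=A+BK$ is Schur stable, constraint sets $\Z_t$ for $\zeta_t$, and a terminal set $\Z_f$.

\begin{assumption}[Nominal constraints]\label{ass:sets}
\leavevmode
\begin{enumerate}[a.]
\item $A_Kz\in\Z_f$ and $(z,Kz)\in\Z_t$ for all $z\in\Z_f$ and $t\geq0$.
\item $\Z_f$ and all $\Z_t$ are closed and convex, $0\in\operatorname{int}\Z_f$, and there are $r,\bar r>0$ with $\{|\zeta|\leq r\}\subseteq\Z_t\subseteq\{|\zeta|\leq\bar r\}$ for all $t$.
\end{enumerate}
\end{assumption}

Part a is the terminal set condition of \cite{ao}, and part b is additional. Unbounded sets can be cut off by a large box and a large invariant polytope without losing a given initial solution.

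A \emph{plan} of length $H\geq1$ at time $t$ is a solution of the usual MPC constraints
\begin{equation}\label{eq:plan}
z_{i+1|t}=Az_{i|t}+Bv_{i|t},\quad(z_{i|t},v_{i|t})\in\Z_{t+i}\quad(0\leq i<H),\qquad z_{H|t}\in\Z_f.
\end{equation}
Let $\D_t^H$ be the set of first pairs $(z_{0|t},v_{0|t})$ of plans. It is compact and convex, grows with $H$, and contains $(z,Kz)$ for all $z\in\Z_f$. Given nondecreasing horizons $H_t$, let $\D_t=\D_t^{H_t}$ and let $\mathcal S_t$ be its projection onto the state. If a plan is continued with $v=Kz$, its $i$-th pair lies in $\D_{t+i}$ for all $i\geq0$. In particular,
\begin{equation}\label{eq:rf}
(z,v)\in\D_t\ \Longrightarrow\ Az+Bv\in\mathcal S_{t+1}.
\end{equation}
We treat two cases, each with a sequence of floors $\underline s_t$ used below.
\begin{itemize}
\item[(P)] \emph{Polytopic:} $\Z_f$ is a polytope, $\Z_t=\{F\zeta\leq h_t\}$ for a fixed matrix $F$, $H_t=H$, and $\underline s_t=0$. Constants may depend on $H$.
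\item[(C)] \emph{Convex:} the sets are general and $\underline s_t\in(0,1]$ is nonincreasing. Constants depend on neither $H_t$ nor $\underline s_t$.
\end{itemize}

Choose a norm $\|\cdot\|_*$ whose unit ball lies in $\Z_f$ and for which $\|A_Kz\|_*\leq\lambda\|z\|_*$ with $\lambda\in(0,1)$. Choose $D\geq1$ with $\|z\|_*\leq D$ whenever $|(z,v)|\leq\bar r$, and an integer $N_0$ with $\lambda^{N_0}D\leq1/2$. Set
\[
\kappa=\frac{1-\lambda}2,\qquad\gamma=1-\frac\kappa{D+1}.
\]
In case (P) we need one more constant. For $z\in\mathcal S_t$ and $(\tilde z,\tilde v)\in\D_t$, let $v$ be the input closest to $\tilde v$ with $(z,v)\in\D_t$. There is $\Lambda\geq1$, independent of $t$, such that
\begin{equation}\label{eq:hoffman}
\max\big\{|(z-\tilde z,v-\tilde v)|,\ \|A(z-\tilde z)+B(v-\tilde v)\|_*\big\}\leq\Lambda\|z-\tilde z\|_*.
\end{equation}
Indeed, the input sequences of plans from $z$ form a nonempty polyhedron $\{\mathbf v:F_1\mathbf v\leq\mathbf h_t-F_2z\}$ with $F_1,F_2$ independent of $t$. By Hoffman's theorem \cite{hoffman}, the distance of a point to this polyhedron is at most its constraint violation times a constant depending only on $F_1$. Apply this to the inputs of a plan starting with $(\tilde z,\tilde v)$.

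The tracker receives at time $t$ a reference $\tilde\zeta_t=(\tilde z_t,\tilde v_t)\in\D_t$, which need not satisfy \eqref{eq:nom}. Its \emph{jumps} are $j_t=\|\tilde z_t-A\tilde z_{t-1}-B\tilde v_{t-1}\|_*$, with $j_0=0$. The tracker has two modes and starts with a recovery at time $0$.

\medskip\noindent\textbf{Recovery starting at $\tau$.} Let $N=H_\tau+N_0$. Choose the weight
\[
s=\min\{1,4\Lambda^N\|z_\tau-\tilde z_\tau\|_*\}\ \text{ in case (P)},\qquad s=1\ \text{ in case (C)}.
\]
Run two nominal trajectories from $z_\tau$. The backup $\zeta^{\rm B}$ is the minimum-norm plan, continued with $v=Kz$. The follower $\zeta^{\rm F}$ uses the input closest to $\tilde v_t$ with $\zeta^{\rm F}_t\in\D_t$. Apply $v_t=(1-s)v^{\rm F}_t+sv^{\rm B}_t$ for $\tau\leq t<\tau+N$. Then set $s_{\tau+N}=s$ and switch to tracking.

\medskip\noindent\textbf{Tracking at $t$.} Let $b_t=z_t-(1-s_t)\tilde z_t$. If $\|b_t\|_*>s_t$, start a recovery at $t$. Otherwise use
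\begin{equation}\label{eq:tracking}
v_t=(1-s_t)\tilde v_t+Kb_t,\qquad s_{t+1}=\max\{\gamma s_t,\underline s_{t+1}\}.
\end{equation}

Mixing feasible trajectories is the idea of interpolation-based MPC \cite{bacic}, and the follower is a predictive safety filter \cite{wabersich}. What matters here is the choice of $s$ in case (P): a recovery creates a constraint margin only in proportion to the current error, and tracking then lets this margin decay.

\begin{lemma}[Tracking error]\label{lem:track}
Let Assumption~\ref{ass:sets} hold and $z_0\in\mathcal S_0$. For every reference, the tracker is well defined and $\zeta_t\in\D_t$ for all $t$. For all $T\geq1$,
\[
\sum_{t<T}|\zeta_t-\tilde\zeta_t|\leq
\begin{cases}
c\big(1+\sum_{t<T}j_t\big)&\text{in case (P)},\\[3pt]
c\sum_{t<T}\underline s_t+cH_T\big(1+\underline s_{T-1}^{-1}\sum_{t<T}j_t\big)&\text{in case (C)}.
\end{cases}
\]
\end{lemma}

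The proof is given in Appendix~\ref{app:track}.

\subsection{Learning the reference}\label{sec:learn}

\begin{definition}[Dictionary]
A dictionary of size $d$ is a sequence $\Psi_t=[Z_t;U_t]\in\R^{(n_x+n_u)\times d}$ with $Z_{t+1}=AZ_t+BU_t$ and $|\Psi_t\theta|\leq\|\theta\|$ for all $\theta$. Its feasible parameters up to time $T$ are
\[
\Theta_T=\{\theta\in\R^d:\Psi_t\theta\in\D_t\text{ for all }t<T\}.
\]
\end{definition}

The columns are thus normalized nominal trajectories. They need not be feasible, and $\Theta_T$ is known only in hindsight.

Given vectors $g_t$ that arrive with delay $\nu$, we choose the reference $\tilde\zeta_t=\Psi_t\theta_t$ by solving
\begin{equation}\label{eq:learn}
\theta_t=\arg\min_{\theta:\ \Psi_t\theta\in\D_t}\ \|\theta-\theta_{t-1}\|_{V_t}^2+2\langle g_{t-\nu},\Psi_{t-\nu}\theta\rangle,\qquad
V_t=I+\frac14\sum_{k<t}\Psi_k^\top W\Psi_k.
\end{equation}
Here $\theta_{-1}=0$, and the linear term is absent for $t<\nu$. The constraints are \eqref{eq:plan} with first pair $\Psi_t\theta$, and $\theta=0$ is always feasible. This is an online Newton step \cite{hazan} with a round-dependent feasible set, as in \cite{luo}. Measuring parameter movement in the Newton metric appears in \cite{simchowitz}, and tracking a learned reference in \cite{xu,nonhoff}.

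For this reference we use $\underline s_t=(t+1)^{-1/3}$ in case (C), and we define
\[
\Gamma_T=1\ \text{ in case (P)},\qquad\Gamma_T=H_TT^{1/3}\ \text{ in case (C)},\qquad M_T=1+\max_{t<T}|g_t|.
\]

\begin{lemma}[Linearized regret]\label{lem:learn}
Let Assumption~\ref{ass:sets} hold, let $z_0\in\mathcal S_0$, and let $\zeta_t$ be the output of the tracker for the reference \eqref{eq:learn}. For every sequence $g_t$, every $T\geq1$ and every $\theta\in\Theta_T$,
\[
2\sum_{t<T}\langle g_t,\zeta_t-\Psi_t\theta\rangle\leq\frac14\sum_{t<T}|\zeta_t-\Psi_t\theta|^2+\|\theta\|^2+c\,\Gamma_T^2M_T^2\mathcal L_d(T).
\]
\end{lemma}

The proof is given in Appendix~\ref{app:learn}.

\section{Sub-Gaussian stochastic MPC with regret guarantees}

We now insert these tools into the indirect output-feedback structure of \cite{muntwiler,ao}.

\subsection{State estimator and error feedback}

Starting from $z_0=\hat x_0=\mu_0$, we use \eqref{eq:nom} together with
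\begin{equation}\label{eq:ctrl}
u_t=v_t+K(\hat x_t-z_t),\qquad\hat x_{t+1}=A\hat x_t+Bu_t+L\eta_{t+1}.
\end{equation}
The innovations are $\eta_0=y_0-C\mu_0$ and $\eta_{t+1}=y_{t+1}-C(A\hat x_t+Bu_t)$, and $L$ makes $(I-LC)A$ Schur stable.

\subsection{Uncertainty propagation and reachable sets}

The error $e_t=(x_t-\hat x_t,\hat x_t-z_t)$ and the deviation $\xi_t=(x_t,u_t)-\zeta_t$ satisfy
\begin{gather}
e_{t+1}=A^ee_t+B_1w_t+B_2\epsilon_{t+1},\qquad\xi_t=K^ee_t,\label{eq:err}\\
A^e=\begin{bmatrix}(I-LC)A&0\\LCA&A_K\end{bmatrix},\quad
B_1=\begin{bmatrix}I-LC\\LC\end{bmatrix},\quad
B_2=\begin{bmatrix}-L\\L\end{bmatrix},\quad
K^e=\begin{bmatrix}I&I\\0&K\end{bmatrix}.\notag
\end{gather}
Also, $\eta_{t+1}=C(A(x_t-\hat x_t)+w_t)+\epsilon_{t+1}$. Hence $e_t$, $\xi_t$ and $\eta_t$ are functions of $x_0$ and the noise alone. Iterated conditioning \cite[Thm.~1]{ao} gives $e_t\sim\SG(0,\Sigma_t)$, where
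\[
\Sigma_0=\diag(\sigma_0^2I,0),\qquad\Sigma_{t+1}=A^e\Sigma_tA^{e\top}+\sigma_w^2B_1B_1^\top+\sigma_\epsilon^2B_2B_2^\top,
\]
and $\Sigma_t$ converges to a limit $\Sigma_\infty$. Let $\mathcal E_t$ be any set with probability at least $1-\delta$ under every law in $\SG(0,K^e\Sigma_tK^{e\top})$, for instance one from \cite[Lemma~4]{ao}. We require
\begin{equation}\label{eq:tight}
\Z_t\subseteq(\mathcal X\times\mathcal U)\ominus\mathcal E_t.
\end{equation}
If $\mathcal X\times\mathcal U$ is a polytope, the right-hand side has the form needed in case (P).

\subsection{Controller and closed-loop properties}

Take a dictionary in which $Z_0$ is deterministic and $U_t$ is a Borel function of $\eta_{0:t}$. At time $t$, the controller
\begin{enumerate}
\item forms $g_{t-\nu}=(\check x_{t-\nu},u_{t-\nu})$ from \eqref{eq:rec}, if $t\geq\nu$;
\item solves \eqref{eq:learn} for the reference $\tilde\zeta_t$;
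\item obtains $v_t$ from the tracker and applies \eqref{eq:ctrl}.
\end{enumerate}
In case (P), this takes at most three convex quadratic programs with the constraints \eqref{eq:plan}.

The sequence $\Psi_t\theta+\xi_t$ is the state-input trajectory produced by the nominal input $U_t\theta$ under the same noise realization and the same initial error. If $Z_0\theta=\mu_0$, it also has the same initial state. We define the regret as
\[
\mathcal R_T(\theta)=\sum_{t<T}\big[\ell(x_t,u_t)-\ell(\Psi_t\theta+\xi_t)\big].
\]

\begin{theorem}[Closed-loop properties]\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:sets} and \eqref{eq:tight} hold, and let $\mu_0\in\mathcal S_0$. Then all optimization problems of the controller are feasible at all times, and the chance constraints \eqref{eq:chance} hold. For every $\beta\in(0,1)$, with probability at least $1-\beta$, simultaneously for all $T\geq1$ and $\theta\in\Theta_T$,
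\begin{equation}\label{eq:regret}
\mathcal R_T(\theta)\leq2\|\theta\|^2+c\,\Gamma_T^2M_T^2\,d\ln\Big(1+\frac Td\Big)+c\ln\frac1\beta+2\sum_{t<T}\|\Pi(x_t-\hat x_t)\|_Q^2.
\end{equation}
The last term vanishes if $(A,C)$ is observable. For each $T$, we have $M_T^2\leq c\ln(2T/\beta)$ with probability at least $1-\beta$. If $x_0$ and the noise are uniformly bounded, then so is $M_T$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. The choice $\theta=0$ already yields the performance claim of \cite[Thm.~3]{ao} for our controller, with explicit quadratic functions $\kappa_w,\kappa_\epsilon$.

\begin{corollary}\label{cor:avg}
In Theorem~\ref{thm:main}, let $H_t=O(\ln t)$. Put $J_{\rm lin}=\tr(WK^e\Sigma_\infty K^{e\top})$ and let $\Sigma_\infty^{11}$ be the upper left block of $\Sigma_\infty$. Then
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,\ell(x_t,u_t)\leq J_{\rm lin}+2\tr(\Pi^\top Q\Pi\,\Sigma_\infty^{11}).
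\]
\end{corollary}

\begin{proof}
Integrating the tail bounds of Theorem~\ref{thm:main} over $\beta$ gives $\E M_T^2\leq c\ln(2T)$ and $\E\mathcal R_T(0)\leq o(T)+2\sum_{t<T}\E\|\Pi(x_t-\hat x_t)\|_Q^2$. Expanding the moment generating function at zero gives $\E e_te_t^\top\preceq\Sigma_t$.
\end{proof}

If $(A,C)$ is observable and $K,L$ are the LQR and Kalman gains for the proxies, this bound is the optimal LQG cost. No controller then has a smaller bound valid for all noise in Assumption~\ref{ass:noise}.

\begin{remark}[Benchmarks]
Every deterministic output feedback can be written as a function of the innovations, because $y_{0:t}$ is recovered recursively from $\eta_{0:t}$. In particular, the nominal trajectory of the MPC of \cite{ao}, run with the sets $\Z_t,\Z_f$ and horizon $H_0$, can serve as a column after scaling. It is always feasible, so \eqref{eq:regret} also bounds the regret against that MPC. Further columns can be generated by $U_t=KZ_t+\Phi_t$ from any bounded nonlinear features $\Phi_t$. If the noise distribution depends on the state, the comparison still refers to the noise that was realized under our controller.
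\end{remark}

\subsection{Stationary noise}

Suppose now that $(\epsilon_t,w_t)$ is stationary, ergodic and unaffected by the inputs. Extend it to negative times, and let $\bar e_t,\bar\xi_t,\bar\eta_t$ be the stationary solution of \eqref{eq:err} and its deviations and innovations. A \emph{steady-state policy} is a square-integrable process $p_t=\pi(\bar\eta_t,\bar\eta_{t-1},\dots)$, where the Borel map $\pi$ may depend on the noise distribution. Its nominal trajectory and cost are
\[
z^\pi_t=\sum_{k\geq0}A_K^kBp_{t-1-k},\qquad v^\pi_t=Kz^\pi_t+p_t,\qquad J(\pi)=\E\,\ell(\zeta^\pi_0+\bar\xi_0).
\]
With $\Z_\infty=\{\zeta:\dist(\zeta,\Z_t)\to0\}$, define
\[
J^\star=\inf\{J(\pi):\zeta_0^\pi\in\Z_\infty\text{ a.s.}\},\qquad J^{\rm free}=\inf_\pi J(\pi).
\]
These benchmarks allow exact Bayesian filtering with infinite memory. They involve neither a horizon nor a terminal set, and $J^{\rm free}$ involves no constraints at all.

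\begin{theorem}[Optimal average cost]\label{thm:ergodic}
Let the hypotheses of Theorem~\ref{thm:main} hold and let $(A,C)$ be observable. Use case (C) with $H_t=H_0+\lceil\ln(1+t)\rceil$. There is a countable dictionary, with $O(\ln t)$ nonzero columns at time $t$ and independent of the noise distribution, such that for every stationary ergodic noise as above, almost surely,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell(x_t,u_t)\leq J^\star\leq J^{\rm free}+c_0\sigma^2\exp\Big(-\frac{r^2}{c_0\sigma^2}\Big).
\]
Here $\sigma=\max\{\sigma_w,\sigma_\epsilon\}$, and $c_0$ depends only on $A,B,C,K,L,Q,R$.
\end{theorem}

The proof is given in Appendix~\ref{app:ergodic}. Passing from a countable family of finite-memory rules to all ergodic processes is an idea from universal prediction \cite{gyorfi}. Lemma~\ref{lem:track} lets us make each such rule exactly feasible.

\section{Analytical examples}

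In this section, exact calculations on one system show that
\begin{enumerate}
\item the MPC of \cite{ao} satisfies neither Corollary~\ref{cor:avg} nor Theorem~\ref{thm:ergodic};
\item the logarithmic term in \eqref{eq:regret} is necessary, and linear regret can be unavoidable without observability.
\end{enumerate}

\subsection{Environment}

Superscripts in parentheses denote components. Let
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=Q=I,\quad R=1,\quad K=0,\quad\mu_0=0.
\]
Take $\Z_f=[-1,1]^2$ and $\Z_t=\Z_f\times\mathcal U$ with $\mathcal U=[-\bar u,\bar u]$ and $0<\bar u\leq1$. Assumption~\ref{ass:sets} holds, and every input sequence in $\mathcal U$ is feasible. Since $K=0$, we have $u_t=v_t$ and may take $\mathcal E_t$ to be a fixed bounded subset of $\R^2\times\{0\}$. Then \eqref{eq:tight} holds for a large box $\mathcal X$.

Write $x_0=w_{-1}$, $a_t=x_t^{(1)}=w_{t-1}^{(1)}$ and $o_t=y_t^{(1)}=\eta_t^{(1)}$. The input $u_t$ enters the total cost only through
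\begin{equation}\label{eq:ex}
u_t^2+\big(a_t+u_t+w_t^{(2)}\big)^2.
\end{equation}

\subsection{Baseline}

The MPC of \cite{ao} minimizes, over the plans from $z_t$, the cost predicted from $\hat x_t$ without noise. We give it the terminal weight $\diag(2,1)$, which solves the Lyapunov equation, and the steady-state Kalman gain for the proxies.

\begin{proposition}
For this baseline and every horizon:
\begin{enumerate}[a.]
\item For $\bar u=1$ and $\sigma_w=\sigma_\epsilon=\sigma\leq1$, there is stationary ergodic noise satisfying Assumption~\ref{ass:noise} for which the average cost is $J^{\rm free}+\sigma^2/8$.
\item For $\bar u=1/20$, $\sigma_w=1$ and $\sigma_\epsilon=3$, there is such noise for which the average cost is $J_{\rm lin}+23/600$.
\end{enumerate}
\end{proposition}

\begin{proof}
The predicted covariance is diagonal, so $\hat x_t^{(1)}=ko_t$ for $t\geq1$, with $k=\sigma_w^2/(\sigma_w^2+\sigma_\epsilon^2)$. By \eqref{eq:ex}, the baseline applies the projection of $-ko_t/2$ onto $\mathcal U$. Let $\epsilon^{(2)}_t=0$ throughout.

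For a, let $w_t=0$ and let $\epsilon_t^{(1)}=\pm\sigma$ have independent fair signs. Then $J^{\rm free}=0$, whereas $u_t=-o_t/4$ costs $2u_t^2=\sigma^2/8$ per step.

For b, let the components of $w_t$ be independent fair signs. Independently over time, let $\epsilon_t^{(1)}=-2a_t$ with probability $2/3$ and $\epsilon_t^{(1)}=4a_t$ otherwise. This noise is conditionally centered with range $6$, so Hoeffding's lemma gives Assumption~\ref{ass:noise}. Now $k=1/10$ and $o_t\in\{-a_t,5a_t\}$, hence $u_t=-\operatorname{sign}(o_t)/20$ and $\E a_tu_t=1/60$. The average cost is $3+2/60+2/400=3+23/600$, while $J_{\rm lin}=3$.
\end{proof}

\subsection{Lower bounds}

Let $\bar u=1$, $L=0$ and $\sigma_0=\sigma_w=\sigma_\epsilon=1$. For $p\in[0,1]^d$, indexed by $0,\dots,d-1$, draw independent fair signs $o_t$ and independent Bernoulli variables $\chi_t$ with mean $p^{(t\bmod d)}$. Set $a_t=\chi_to_t$ and $\epsilon_t^{(1)}=(1-\chi_t)o_t$, and set all other noise components to zero. Given $a_t$, the variable $\epsilon_t^{(1)}$ is zero or a fair sign, so Assumption~\ref{ass:noise} holds. Use the dictionary with $Z_0=0$ and $U_t\theta=o_t\theta^{(t\bmod d)}/2$. The parameter $\theta=-p$ is always feasible and has $\|\theta\|^2\leq d$.

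\begin{theorem}[Lower bounds]\label{thm:lower}
In this environment, consider any causal output feedback, constrained or not, that does not know $p$.
\begin{enumerate}[a.]
\item For all integers $d,k\geq1$ and $T=kd+1$, some $p$ gives $\E\mathcal R_T(-p)\geq\frac d{12}\ln(1+\frac k2)-\frac14$.
\item If instead $C=[1\ \ 0]$, which is detectable but not observable, then for $d=1$ and every $T\geq1$ some $p\in\{0,1\}$ gives $\E\mathcal R_T(-p)\geq(T-3)/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\E u_t^2<\infty$. The outputs $y_{0:t}$ are functions of $o_{0:t}$ and $\chi_{0:t-1}$, so $\chi_t$ is independent of $(o_t,u_t)$ for fixed $p$. Complete the square in \eqref{eq:ex}. The last input of the benchmark costs at most $1/4$, so
\[
\E\mathcal R_T(-p)\geq\frac12\sum_{t<T-1}\E\big(p^{(t\bmod d)}+2o_tu_t\big)^2-\frac14.
\]
For a, draw $p$ uniformly. At time $t$, at most $i=\lfloor t/d\rfloor$ Bernoulli samples of the relevant coordinate have been seen. The expected posterior variance after $i$ samples is $1/(6(i+2))$, and $\sum_{i<k}(i+2)^{-1}\geq\ln(1+k/2)$.

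For b, the outputs $o_t$ have the same law for $p=0$ and $p=1$. Average over these two values and use $q^2+(1+q)^2\geq1/2$ for real $q$.
\end{proof}

For large $T/d$, part a matches \eqref{eq:regret} up to a constant factor in both $d$ and $T$.

\section{Conclusion}

We strengthened the performance guarantee of sub-Gaussian output-feedback MPC to a regret bound, for compact convex nominal constraints and terminal set with the origin in their interiors, while retaining recursive feasibility and chance constraint satisfaction. For observable systems with polytopic constraints the regret is polylogarithmic, and its order is optimal for bounded noise. For observable systems with exogenous stationary ergodic noise, not knowing the distribution costs nothing asymptotically relative to steady-state policies with the same tightening. The constants in the polytopic case can grow exponentially with the horizon, and we have not tested the scheme numerically. The optimal rate for curved constraints, and the need for the second logarithm under unbounded noise, remain open.

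\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

\begin{proof}
\textbf{Feasibility:} If a recovery starts from $z_\tau\in\mathcal S_\tau$, the backup exists and stays in $\D_t$, and so does the follower by \eqref{eq:rf}. Their convex combination $\zeta_t$ is in $\D_t$. In a tracking step, $b_t=s_tb$ for some $b\in\Z_f$. Hence
\begin{equation}\label{eq:trackerr}
\zeta_t=(1-s_t)\tilde\zeta_t+s_t(b,Kb)\in\D_t,\qquad|\zeta_t-\tilde\zeta_t|\leq2\bar rs_t.
\end{equation}
In both modes $z_{t+1}\in\mathcal S_{t+1}$ by \eqref{eq:rf}, and feasibility follows by induction.

\textbf{Tracking steps:} After a tracking step at $t-1$, we have $\gamma s_{t-1}\leq s_t\leq s_{t-1}$ and
\[
b_t=A_Kb_{t-1}+(1-s_{t-1})(A\tilde z_{t-1}+B\tilde v_{t-1}-\tilde z_t)+(s_t-s_{t-1})\tilde z_t.
\]
Since $\lambda+D(1-\gamma)=\gamma-\kappa$, this gives
\begin{equation}\label{eq:b}
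\|b_t\|_*\leq(\gamma-\kappa)s_{t-1}+j_t.
\end{equation}
A recovery can therefore start at $t$ only if $j_t>\kappa s_{t-1}$. Moreover, $s_t\leq\gamma s_{t-1}+\underline s_t$. By \eqref{eq:trackerr}, the total error of the tracking steps that follow a recovery of weight $s$ is at most
\begin{equation}\label{eq:phase}
\frac{2\bar r}{1-\gamma}\Big(s+\sum\underline s_t\Big),
\end{equation}
where the sum runs over those steps.

\textbf{Case (C):} In both cases the backup is in $\Z_f$ after $H_\tau$ steps, so $\|z^{\rm B}_{\tau+N}\|_*\leq\lambda^{N_0}D\leq1/2$. In case (C) we have $s=1$ and $b_{\tau+N}=z^{\rm B}_{\tau+N}$, so each recovery is followed by a tracking step. Every recovery starting at a time $0<t<T$ thus requires $j_t>\kappa\underline s_{T-1}$. There are at most $1+\sum_{t<T}j_t/(\kappa\underline s_{T-1})$ recoveries before $T$, and each has total error at most $2\bar r(H_T+N_0)$. Adding \eqref{eq:phase} proves the claim.

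\textbf{Case (P):} Consider a recovery of weight $s$ starting at $\tau$, and put $\mathcal J_t=\sum_{\tau<k\leq t}j_k$ and $\rho_t=\|z_t^{\rm F}-\tilde z_t\|_*$. By \eqref{eq:hoffman}, $\rho_{t+1}\leq\Lambda\rho_t+j_{t+1}$. Either $s=1$ or $\Lambda^N\rho_\tau=s/4$, and therefore
\[
(1-s)\rho_t\leq s/4+\Lambda^N\mathcal J_t\qquad(\tau\leq t\leq\tau+N).
\]
During the recovery, this and \eqref{eq:hoffman} give
\begin{equation}\label{eq:recerr}
|\zeta_t-\tilde\zeta_t|\leq\Lambda(1-s)\rho_t+2\bar rs\leq c(s+\mathcal J_t).
\end{equation}
At $t=\tau+N$ we have $b_t=(1-s)(z^{\rm F}_t-\tilde z_t)+sz^{\rm B}_t$, so
\begin{equation}\label{eq:recend}
\|b_{\tau+N}\|_*\leq3s/4+\Lambda^N\mathcal J_{\tau+N}.
\end{equation}

Suppose that the next recovery starts at $\tau'$. If $\tau'=\tau+N$, then \eqref{eq:recend} forces $s_{\tau'}=s<4\Lambda^N\mathcal J_{\tau'}$. Otherwise \eqref{eq:b} forces $s_{\tau'}\leq s_{\tau'-1}<j_{\tau'}/\kappa$. Substituting back into \eqref{eq:recend} or \eqref{eq:b}, we obtain in either situation
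\[
\|z_{\tau'}-\tilde z_{\tau'}\|_*\leq\|b_{\tau'}\|_*+Ds_{\tau'}\leq c\mathcal J_{\tau'}.
\]
So the next weight is at most $c\sum_{\tau<k\leq\tau'}j_k$, whatever the previous weight was. The intervals $(\tau,\tau']$ are disjoint and the first weight is at most $1$. Hence the weights of all recoveries starting before $T$ sum to at most $1+c\sum_{t<T}j_t$. Now sum \eqref{eq:recerr} and \eqref{eq:phase} over the times before $T$. Each jump occurs in at most $N$ of the terms $\mathcal J_t$ in \eqref{eq:recerr}, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

\begin{proof}
Let $m_t=\|\theta_t-\theta_{t-1}\|_{V_t}$, and let $q_t\leq1$ be the smallest number with $|\Psi_t\vartheta|\leq q_t\|\vartheta\|_{V_t}$ for all $\vartheta$. Put $\mathsf m^2=\sum_{t<T}m_t^2$ and $\mathsf q^2=\sum_{t<T}q_t^2$. We have $\det V_{t+1}\geq(1+q_t^2/4)\det V_t$ and $\tr V_T\leq d+(n_x+n_u)T$. Thus
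\begin{equation}\label{eq:q}
\mathsf q^2\leq8\ln\det V_T\leq c\mathcal L_d(T).
\end{equation}

\textbf{Tracking error:} The dictionary dynamics give
\[
\tilde z_t-A\tilde z_{t-1}-B\tilde v_{t-1}=[A\ \ B]\Psi_{t-1}(\theta_t-\theta_{t-1}).
\]
Since $V_{t-1}\preceq V_t$, we get $j_t\leq cq_{t-1}m_t$ and $\sum_{t<T}j_t\leq c\,\mathsf q\mathsf m$. In both cases, Lemma~\ref{lem:track} yields
\begin{equation}\label{eq:E}
E:=\sum_{t<T}|\zeta_t-\tilde\zeta_t|\leq c(\Gamma_T^2+\Gamma_T\mathsf q\mathsf m).
\end{equation}

\textbf{Regret of the reference:} For $t<T$, the point $\theta$ is feasible in the convex problem \eqref{eq:learn}. Its objective value exceeds the minimum by at least $\|\theta-\theta_t\|_{V_t}^2$, that is,
\[
2\langle g_{t-\nu},\Psi_{t-\nu}(\theta_t-\theta)\rangle\leq\|\theta-\theta_{t-1}\|_{V_t}^2-\|\theta-\theta_t\|_{V_t}^2-m_t^2,
\]
with left-hand side zero for $t<\nu$. Summing and using the definition of $V_t$,
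\[
2\sum_{t<T-\nu}\langle g_t,\Psi_t(\theta_{t+\nu}-\theta)\rangle\leq\|\theta\|^2+\frac14\sum_{t<T}|\tilde\zeta_t-\Psi_t\theta|^2-\mathsf m^2.
\]
We have $|\Psi_t(\theta_{t+\nu}-\theta_t)|\leq q_t\sum_{i=1}^\nu m_{t+i}$, so replacing $\theta_{t+\nu}$ by $\theta_t$ costs at most $2\nu M_T\mathsf q\mathsf m$. The at most $\nu$ missing terms contribute at most $4\bar rM_T$ each. Hence
\[
2\sum_{t<T}\langle g_t,\tilde\zeta_t-\Psi_t\theta\rangle\leq\|\theta\|^2+\frac14\sum_{t<T}|\tilde\zeta_t-\Psi_t\theta|^2-\mathsf m^2+cM_T(1+\mathsf q\mathsf m).
\]

\textbf{Combination:} The points $\zeta_t,\tilde\zeta_t,\Psi_t\theta$ have norm at most $\bar r$, so $|\tilde\zeta_t-\Psi_t\theta|^2\leq|\zeta_t-\Psi_t\theta|^2+4\bar r|\zeta_t-\tilde\zeta_t|$. Replacing $\tilde\zeta_t$ by $\zeta_t$ on both sides therefore costs at most $(2M_T+\bar r)E$. By \eqref{eq:E}, the terms other than $\|\theta\|^2$ and the quadratic sum are then at most
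\[
cM_T\Gamma_T^2+cM_T\Gamma_T\mathsf q\mathsf m-\mathsf m^2\leq cM_T^2\Gamma_T^2(1+\mathsf q^2).
\]
Inequality \eqref{eq:q} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Recursive feasibility:} Problem \eqref{eq:learn} admits $\theta=0$, and the problems of the tracker are feasible by Lemma~\ref{lem:track}.

\textbf{Chance constraints:} The argument is that of \cite{ao}. On every sample path $\zeta_t\in\D_t\subseteq\Z_t$. By \eqref{eq:tight}, $(x_t,u_t)=\zeta_t+\xi_t\in\mathcal X\times\mathcal U$ whenever $\xi_t\in\mathcal E_t$, which has probability at least $1-\delta$.

\textbf{Regret:} Let $\Delta_t=\zeta_t-\Psi_t\theta$, with state component $\Delta_t^z=z_t-Z_t\theta$. Expanding the square and using \eqref{eq:rec},
\begin{align*}
\ell(x_t,u_t)-\ell(\Psi_t\theta+\xi_t)&=2\langle(x_t,u_t),\Delta_t\rangle-|\Delta_t|^2\\
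&=2\langle g_t,\Delta_t\rangle-2n_t^\top Q\Delta_t^z+2(\Pi(x_t-\hat x_t))^\top Q\Delta_t^z-|\Delta_t|^2.
\end{align*}
Sum over $t<T$. Lemma~\ref{lem:learn} bounds the first term on every sample path. For the second, apply Lemma~\ref{lem:rec} with $Y_t=[z_t,\,-Z_t]$ and $\vartheta=(1,\theta)$. This matrix is uniformly bounded and is a function of $y_{0:t-1}$, hence $\F_t$-measurable. Note that $\mathcal L_{d+1}(T)\leq2\mathcal L_d(T)$ and $\|\Delta_t^z\|_Q\leq|\Delta_t|$. The third term is at most $\frac12|\Delta_t|^2+2\|\Pi(x_t-\hat x_t)\|_Q^2$. The coefficients of $\sum_{t<T}|\Delta_t|^2$ add up to $\frac14+\frac14+\frac12-1=0$, which leaves \eqref{eq:regret}.

\textbf{Size of the gradients:} By \eqref{eq:rec}, $|g_t|\leq\bar r+c\|e_t\|+c\|n_t\|$. The vectors $e_t$ and $n_t$ have uniformly bounded variance proxies. Chernoff's inequality and a union bound over coordinates and $t<T$ give the bound on $M_T$. If $x_0$ and the noise are bounded, so are $n_t$ and $e_t$, because $A^e$ is Schur stable.
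\end{proof}

\subsection{Proof of Theorem~\ref{thm:ergodic}}\label{app:ergodic}

\begin{proof}
\textbf{The dictionary:} For each $m\geq0$, fix a countable family of bounded Lipschitz maps $\varphi$ from $m+1$ innovations to $\R^{n_u}$ that approximates every compactly supported continuous map uniformly. For such a map, let $\zeta^\varphi$ be the nominal trajectory with $z_0^\varphi=0$ and $v^\varphi_t=Kz^\varphi_t+\varphi(\eta_{t-m:t})$, where $\eta_t=0$ for $t<0$.

Enumerate by $i=1,2,\dots$ all triples $(\varphi,H',k)$ with positive integers $H',k$. Choose $t_i\geq2^i$ with $H_{t_i}\geq H'$, and put $\zeta_t^i=0$ for $t<t_i$. From $t_i$ on, let $\zeta^i$ be the output of a separate tracker of type (C), started at the origin, with constant horizon $H'$ and constant floor $1/k$. Its reference is the $|\cdot|$-projection of $\zeta^\varphi_t$ onto $\D_t^{H'}$. Then $\zeta^i$ is a nominal trajectory with $\zeta_t^i\in\D_t$ for all $t$.

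Let the $i$-th column of $\Psi_t$ be $2^{-i}\zeta_t^i/\bar r$, so that $|\Psi_t\theta|\leq\|\theta\|$. In \eqref{eq:learn}, the coordinate of a column that has been zero so far stays zero. Before time $T\geq2$, the controller therefore coincides with the one that uses the first $d=\lceil\log_2T\rceil$ columns. Apply Theorem~\ref{thm:main} to that controller with $\beta=T^{-2}$, taking for $\theta$ the $i$-th unit vector times $2^i\bar r$. For fixed $i$, the bound is $O(T^{2/3}\ln^5T)$. By the Borel--Cantelli lemma, almost surely for all $i$,
\begin{equation}\label{eq:experts}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell(x_t,u_t)\leq\limsup_{T\to\infty}\frac1T\sum_{t<T}|\zeta_t^i+\xi_t|^2.
\end{equation}

\textbf{Reaching the terminal set:} Fix a steady-state policy with $\zeta^\pi_t\in\Z_\infty$ almost surely, and fix $a\in(0,1)$. We claim that there is a deterministic $H'$ with
\begin{equation}\label{eq:shrunk}
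(1-a)\zeta_t^\pi\in\D_t^{H'}\qquad\text{for all large }t.
\end{equation}
The functions $\dist(\cdot,\Z_t)$, taken in the norm $|\cdot|$, are $1$-Lipschitz. They therefore tend to zero uniformly on the bounded set $\Z_\infty$. For $0\leq l\leq H'$ put $\alpha_l=(1-a)(1-l/H')$, and let
\[
b_0=0,\qquad b_{l+1}=A_Kb_l+(\alpha_l-\alpha_{l+1})z^\pi_{t+l+1}.
\]
Then $\|b_l\|_*\leq D/((1-\lambda)H')$. The pairs $\alpha_l\zeta^\pi_{t+l}+(b_l,Kb_l)$ obey \eqref{eq:nom}, start at $(1-a)\zeta_t^\pi$, and end in the state $b_{H'}$. For large $H'$ and $t$, we have $b_{H'}\in\Z_f$, and the $l$-th pair is within distance $ar$ of $(1-a)\Z_{t+l}$. By Assumption~\ref{ass:sets}b it lies in $\Z_{t+l}$. So these pairs form a plan, which proves \eqref{eq:shrunk}.

\textbf{Approximating the policy:} Let $a'>0$. By martingale convergence and the density of compactly supported continuous maps in $L^1$, some $\varphi$ in our families satisfies $\E\|\varphi(\bar\eta_{-m:0})-(1-a)p_0\|\leq a'$. Since $e_t-\bar e_t=(A^e)^t(e_0-\bar e_0)$, we have $\eta_t-\bar\eta_t\to0$ and $\xi_t-\bar\xi_t\to0$. The ergodic theorem, the Lipschitz property of $\varphi$ and the stability of $A_K$ give, almost surely,
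\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}|\zeta_t^\varphi-(1-a)\zeta_t^\pi|\leq ca'.
\]
By \eqref{eq:shrunk} and nonexpansiveness, the same holds for the projection of $\zeta_t^\varphi$ onto $\D_t^{H'}$. As $(1-a)\zeta^\pi$ has no jumps, the jumps of this reference have asymptotic average at most $ca'$. For the index $i$ of $(\varphi,H',k)$, Lemma~\ref{lem:track} now yields
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}|\zeta_t^i-\zeta_t^\pi|^2\leq c\Big(a+\frac1k+H'ka'\Big),
\]
where we also used $|\zeta_t^i-\zeta_t^\pi|\leq2\bar r$. The right-hand side is made arbitrarily small by choosing first $a$ and $k$, then $H'$, then $a'$. By the ergodic theorem, the average of $|\zeta_t^\pi+\bar\xi_t|^2$ tends to $J(\pi)$. Minkowski's inequality and \eqref{eq:experts} show that the average cost is almost surely at most $J(\pi)$. A minimizing sequence of policies gives the first inequality of the theorem.

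\textbf{The unconstrained optimum:} In this step, constants depend only on $A,B,C,K,L,Q,R$. Let $P$ and $K^\circ$ be the Riccati solution and gain of the LQR, and let $S=R+B^\top PB$. Then
\[
\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-K^\circ x\|_S^2.
\]
For any steady-state policy, $\zeta_t^\pi+\bar\xi_t$ is a stationary square-integrable solution of the state equation in \eqref{eq:sys}. By Assumption~\ref{ass:noise}, stationarity and martingale convergence, $w_t$ has mean zero given $\epsilon_t$ and all earlier noise. Taking expectations therefore gives
\[
J(\pi)=\E\|w_0\|_P^2+\E\big\|v_0^\pi-K^\circ z_0^\pi-[K^\circ,\,-I]\bar\xi_0\big\|_S^2.
\]
This is minimal if $v_t^\pi-K^\circ z_t^\pi$ equals $f_t:=\E\big[[K^\circ,\,-I]\bar\xi_t\mid\bar\eta_t,\bar\eta_{t-1},\dots\big]$. That is achieved by the policy
\[
p_t^\circ=f_t+(K^\circ-K)\sum_{l\geq0}(A+BK^\circ)^lBf_{t-1-l}.
\]
The noise terms have $L^q$ norms at most $c\sigma\sqrt q$ for all $q\geq1$. By the inequalities of Minkowski and Jensen, so do $\bar\xi_t$, $f_t$ and $p^\circ_t$. Such moment growth implies $\Pr\{\|p_t^\circ\|>s\}\leq2\exp(-s^2/(c\sigma^2))$ for all $s>0$ \cite[Prop.~2.5.2]{vershynin}.

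Choose $c_1$ such that $\sup_t\|p_t\|\leq r/c_1$ implies $|\zeta_t^\pi|\leq r$. The truncated policy $p_t=p_t^\circ\mathbf 1\{\|p_t^\circ\|\leq r/c_1\}$ then has $\zeta_t^\pi\in\Z_\infty$. By the Cauchy--Schwarz inequality and the stability of $A_K$, its nominal trajectory differs from the optimal one by at most $\varepsilon:=c\sigma\exp(-r^2/(c\sigma^2))$ in $L^2$. Thus $J^\star\leq(\sqrt{J^{\rm free}}+\varepsilon)^2$. Together with $J^{\rm free}\leq\E|\bar\xi_0|^2\leq c\sigma^2$, this proves the second inequality.
\end{proof}

\end{document}
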